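# Near-Tight Bounds for Deterministic Correlation Clustering in Turnstile Streams via Lattice Absorbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi and Wang showed that (minimum disagreement) correlation clustering has a single-pass $O(1)$-approximation in $\widetilde O(n)$ space, even under edge deletions, if a small probability of error is allowed. We determine the price of removing this error. Our model is strict turnstile streams of polynomial length: $(+)$-edges are inserted and deleted, parallel copies may exist along the way, and the final graph is simple. For $n$-vertex graphs we prove the following.

- Every deterministic or zero-error $p$-pass $\alpha$-approximation algorithm needs $\Omega\big(n+n^2/(p\,\alpha^2\log^4 n)\big)$ bits. A constant approximation in $\widetilde O(n)$ space therefore takes $\widetilde\Omega(n)$ passes, while one deterministic pass suffices without deletions.

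- For all $p$ and all $\alpha\ge2$, a deterministic algorithm matches this bound up to polylogarithmic factors. The algorithm is non-uniform and is charged only for the memory it keeps between updates.

The main ingredient is a structural result on **large fibers of linear maps**. If a $2^{-h}$ fraction of all graphs share the value of an $h$-bit integer linear sketch, then almost every union of two disjoint cliques is within $\widetilde O(n\sqrt h)$ edits of a simple graph with exactly that value.

## 1 Introduction

In correlation clustering [BBC04], each pair of $n$ vertices is labeled $(+)$ or $(-)$. The task is to partition the vertices so that few $(+)$-pairs are separated and few $(-)$-pairs are kept together. The input has quadratic size and the output has near-linear size, which makes the problem a natural target for sublinear algorithms.

Assadi and Wang [AW22] obtained a constant approximation from a random sample of $O(n\log n)$ edges. Their algorithm runs in sublinear time and in a single semi-streaming pass, and it also handles deletions [AW22, Appendix B.2]. Later work improved the ratio in streams [BCMT23, CKLPU24, AKP25]. These algorithms are all randomized, and an unlucky run returns a poor clustering without warning. This suggests the following question.

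> *Can a sublinear algorithm for correlation clustering be always correct, perhaps with more passes or a worse approximation?*

Without deletions, the answer is yes if running time is ignored. Cut sparsifiers preserve the cost of every clustering [ACGMW21, BCMT23], and they can be maintained deterministically. There is also reason to hope that extra passes help. For $(\Delta+1)$-coloring, the problem from which [AW22] took its decomposition, $O(\log\Delta)$ passes remove the need for randomness [ACK22].

We show that in turnstile streams the answer is no, and we find the entire trade-off up to polylogarithmic factors.

### 1.1 Our Contributions

Throughout, a *turnstile stream* has length at most $n^{10}$, keeps all edge multiplicities nonnegative, and ends in a simple graph. Our first main result is a lower bound.

**Theorem 1.** *For all $p\ge 1$ and $\alpha\ge1$, every deterministic or zero-error $p$-pass algorithm that $\alpha$-approximates correlation clustering in turnstile streams uses*
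$$\Omega\Big(n+\frac{n^2}{p\,\alpha^2\log^4 n}\Big)\ \text{bits}.$$

For constant $\alpha$, nothing is much better than storing a different $1/p$ fraction of the adjacency matrix in each pass. We know of no earlier bound of the form $n^{1+\Omega(1)}$ for finding a constant approximation in this model.

The quadratic dependence on $\alpha$ is correct, as our second main result shows.

**Theorem 2.** *For all $p\ge1$ and $\alpha\ge2$, there is a deterministic, non-uniform, computationally unbounded $p$-pass algorithm that $\alpha$-approximates correlation clustering in turnstile streams and keeps $\widetilde O\big(n+n^2/(p\,\alpha^2)\big)$ bits between updates.*

The best ratios achievable in $\widetilde O(n)$ space, ignoring computation, are thus as follows.

| Setting | One pass | $\mathrm{polylog}(n)$ passes |
|---|---|---|
| Turnstile, small error probability [AW22] | $O(1)$ | $O(1)$ |
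| Insertion-only, deterministic (Proposition 2.5) | $O(1)$ | $O(1)$ |
| **Turnstile, deterministic or zero-error** | $\widetilde\Theta(\sqrt n)$ | $\widetilde\Theta(\sqrt n)$ |

**Scope.** The proof of Theorem 1 uses parallel edges at intermediate times, while the dynamic streams defined in [AW22] forbid them. The algorithm of [AW22] is a linear sketch, so it works under either convention. Under the narrower one, we prove the lower bound for linear sketches with polynomially bounded coefficients, even fully adaptive ones (Corollary 4.1). We leave general algorithms under that convention open.

Appendix B gives a much simpler argument that the sublinear-time algorithm of [AW22] cannot be made error-free either: this takes $\Omega(n^2/\alpha)$ adjacency-list queries.

### 1.2 Our Techniques

An error-free algorithm with little memory gives the same answer on a large set of graphs. This alone proves nothing. Almost every graph is far from every clustering, and on such graphs any answer is a good approximation. We must show that the set also contains graphs that can be clustered well.

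Deletions supply the needed structure. By inserting and deleting many random multigraphs, we show that the set contains a large *fiber* $\{x\in\{0,1\}^{\binom n2}:Ax=b\}$, where $A$ has only $O(ps)$ rows and $s$ is the space. We then use the following statement, formalized in Theorem 3.

> **Large fibers reach almost every pair of cliques.** Suppose a fiber of an $h$-bit integer linear sketch contains a $2^{-h}$ fraction of all graphs. Split the vertices at random into two cliques. With high probability, this graph can be moved into the fiber by changing $\widetilde O(n\sqrt h)$ pairs.

If fractional edges were allowed, a projection argument would prove this. The difficulty is to satisfy nearly $n^2$ integer equations *exactly* with a $0/1$ vector. We do so in three steps.

1. A determinant potential identifies a small *core* of coordinates. Changes to most other coordinates can be canceled by integer changes on the core. The reverse Minkowski theorem [RS24] bounds the size of these corrections.
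2. Repeated use of the Sauer–Shelah–Pajor lemma yields an *absorber*. This is a small set of $0/1$ coordinates that can imitate every correction of polylogarithmic size on the core.
3. We move fractionally toward the two cliques, round by discrepancy, and absorb the remaining error.

### 1.3 Related Work

Reductions from turnstile algorithms to linear sketches go back to [Gan08, LNW14]. Strict and multi-pass versions appear in [AHLW16], for very long streams. Polynomial-length streams are treated in [HLY19] for modular updates, in [KP20] for total functions, and in [JLY26]. Kallaugher and Price [KP20] also show that such reductions can fail for randomized algorithms when parallel edges are forbidden. Our Lemma 5.1 belongs to this line of work. It needs only one fiber, which permits a short proof from two standard ideas of additive combinatorics: slow growth of sumsets and maximal dissociated sets.

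The closest earlier lower bound in spirit is due to Plevrakis, Ragavan and Weinberg [PRW22]. They perturb a weighted complete graph inside the kernel of the queries, and obtain an $\Omega(n)$ bound on deterministic cut queries for approximate max-cut. Our fractional step has the same starting point.

Among the other tools, Section 3.1 adapts the canonical filtration of a lattice [Gra84], and the idea of absorption comes from [RRS06]. Bounding ridge leverage scores by a determinant appears in [CMP16]. Lemma 5.2 is a null space property in the sense of [CDD09].

Other lower bounds for correlation clustering concern estimating its cost in streams [ASW23] and additive approximation in query models [GHP26].

## 2 Preliminaries

**Notation.** Let $N=\binom n2$ and $L=\log N$, with logarithms in base 2. We assume $n$ is sufficiently large. Vertex pairs are identified with coordinates in $[N]$. For $T\subseteq[N]$, $x_T$ is the restriction of $x$ to $T$, and vectors indexed by $T$ are padded with zeros when needed. For sets of vectors, $X\pm Y=\{x\pm y:x\in X,\ y\in Y\}$. For $\sigma\in\{\pm1\}^n$, define $w^\sigma\in\{\pm1\}^N$ by $w^\sigma_{uv}=\sigma_u\sigma_v$.

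**Combinatorial and probabilistic tools.** A family $X\subseteq\{0,1\}^T$ *shatters* $J\subseteq T$ if $\{x_J:x\in X\}=\{0,1\}^J$.

**Proposition 2.1** ([Paj85]). *Every $X\subseteq\{0,1\}^T$ shatters at least $|X|$ subsets of $T$.*

**Proposition 2.2** (cf. [O'D14, Theorem 9.23]). *For $a\in\mathbb R^N$, $t\ge6$ and uniform $\sigma$, we have $\Pr\big(|\langle a,w^\sigma\rangle|>t\|a\|_2\big)\le\exp(-t/3)$.*

**Proposition 2.3** ([Ban98] with [LSV86]). *Let $U$ be a real matrix with $k\le N$ columns, each of Euclidean norm at most $2$. For every $\xi\in[0,1]^k$ there is $g\in\{0,1\}^k$ with $\|U(g-\xi)\|_\infty=O(\sqrt L)$.*

**Lattices.** Lattices need not have full rank. Determinants and duals $\Gamma^*$ are taken within the span, and $\det\{0\}=1$. We use three standard facts (see, e.g., [Gra84, RS24]).

- **(L1)** If $\Gamma\subseteq\mathbb Z^N$, then $(\det\Gamma)^2$ is a positive integer.
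- **(L2)** For $\Gamma,\Gamma'\subseteq\mathbb Z^N$, we have $\det(\Gamma+\Gamma')\det(\Gamma\cap\Gamma')\le\det\Gamma\det\Gamma'$ and $\operatorname{rank}(\Gamma+\Gamma')+\operatorname{rank}(\Gamma\cap\Gamma')=\operatorname{rank}\Gamma+\operatorname{rank}\Gamma'$.
- **(L3)** If $\Gamma'\subseteq\Gamma^*$ has rank $r$, then $\Gamma\cap\Gamma'^\perp$ has rank $\operatorname{rank}\Gamma-r$ and determinant at most $\det\Gamma\det\Gamma'$.

**Proposition 2.4** (Reverse Minkowski theorem [RS24]). *Let $\Gamma$ have rank at most $N$, and suppose all its sublattices have determinant at least $1$. Then $\sum_{y\in\Gamma}\exp(-\pi t^2\|y\|_2^2)\le3/2$ for $t=10(L+2)$.*

### 2.1 Problem Definition

A labeled graph is the indicator vector $x\in\{0,1\}^N$ of its $(+)$-pairs. A clustering is identified with the indicator vector $c\in\{0,1\}^N$ of the pairs it keeps together. Its cost is $\|x-c\|_1$, and $\mathrm{opt}(x)$ is the minimum cost. It is an $\alpha$-approximation if its cost is at most $\alpha\cdot\mathrm{opt}(x)$. We write $c^\sigma=(\mathbf 1+w^\sigma)/2$ for the clustering into the two sides of $\sigma$.

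### 2.2 Sublinear Algorithms Models

A *turnstile stream* applies at most $n^{10}$ updates $x_e\leftarrow x_e\pm1$ to the zero vector. All coordinates stay nonnegative, and the final vector lies in $\{0,1\}^N$.

A deterministic $p$-pass algorithm with $s$ bits is an automaton with at most $2^s$ states. It reads the stream $p$ times, with an end marker after each pass, and its output is a function of its final state. The transition and output functions are arbitrary.

A *zero-error* algorithm is a distribution over deterministic algorithms that may output "fail". On every input it never returns a wrong answer, and it fails with probability at most $1/2$. The same definition applies to query algorithms.

We record the known result for insertions.

**Proposition 2.5** (cf. [ACGMW21, BCMT23]). *If each $(+)$-edge is inserted once and none is deleted, then a deterministic single-pass algorithm finds a $2$-approximation with $\widetilde O(n)$ bits.*

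*Proof.* Merge-and-reduce with the sparsifiers of [BSS12] maintains a $(1\pm\frac16)$-cut sparsifier deterministically in $\widetilde O(n)$ bits; see [McG14]. The cost of $c$ is $2\,\mathrm{cut}(c)+\|c\|_1-\|x\|_1$, where $\mathrm{cut}(c)$ counts the separated $(+)$-edges. This count is half the sum of the cuts around the clusters, and it is at most the cost. The sparsifier and an edge counter therefore estimate every cost within a factor $1\pm\frac13$. Return a clustering with the smallest estimate. ∎

## 3 Large Fibers Reach Almost Every Pair of Cliques

This section proves the structural result. It does not refer to any model of computation.

**Definition 3.1 (Large fibers).** A set $F=\{x\in\{0,1\}^N:Ax=b\}$ is an *$h$-fiber* if, for some integers $d,W\ge1$:

- $A\in\mathbb Z^{d\times N}$ has entries of absolute value at most $W$, and $d\log(2NW)\le h$;
- $|F|\ge2^{N-h}$.

The first condition implies that $A$ takes at most $2^h$ values on $\{0,1\}^N$.

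**Theorem 3.** *Let $F$ be an $h$-fiber. With probability at least $1-1/N$ over a uniform $\sigma\in\{\pm1\}^n$, there is $x\in F$ with*
$$\|x-c^\sigma\|_1=O\big(\sqrt{hN}\,L^{3/2}\big).$$

Fix $F$, $A$ and $b$ for the rest of the section, and put $\Delta=\sqrt{hN}\,L^{3/2}$. We assume $hL^3\le N$, since otherwise $\Delta>N$ and there is nothing to prove. In particular, $hL^3\le\Delta\le N$.

**Remark.** One routine proof, marked ★, is deferred to Appendix A.

### 3.1 Preliminary Definitions and Properties

For $K\subseteq[N]$, let $\Lambda_K=\{z\in\mathbb Z^K:Az=0\}$. For a sublattice $\Gamma\subseteq\Lambda_K$, define
$$\mathrm{val}_K(\Gamma)=\log\det\Gamma+|K|-\operatorname{rank}\Gamma,\qquad\Phi(K)=\min_{\Gamma\subseteq\Lambda_K}\mathrm{val}_K(\Gamma).$$
The minimum exists by (L1).

**Property 3.2.** *$\Phi(\emptyset)=0$, and $\Phi(K)\le h$ for every $K$.*

*Proof.* The first claim is immediate. For the second, choose $d'\le d$ rows of $A$ whose restrictions to $K$ form a basis of the restricted row space. These restrictions generate a lattice of determinant at most $(W\sqrt N)^{d'}$. By (L3) applied to $\mathbb Z^K$, the lattice $\Lambda_K$ has rank $|K|-d'$ and at most this determinant. So $\mathrm{val}_K(\Lambda_K)\le d\log(2W\sqrt N)\le h$. ∎

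**Definition 3.3 (Heavy and light coordinates).** A coordinate $e\notin K$ is *heavy* for $K$ if $\Phi(K\cup\{e\})\ge\Phi(K)+\frac12$, and *light* otherwise. We denote the two sets by $\mathrm{Heavy}(K)$ and $\mathrm{Light}(K)$.

Changes to light coordinates can be canceled on $K$. To bound the size of the cancellation, we need a consequence of Proposition 2.4.

**Lemma 3.4 (★).** *Let $\Gamma\subseteq\mathbb R^N$ be a lattice such that $\det\Gamma\le4^{\operatorname{rank}\Gamma-\operatorname{rank}\Gamma'}\det\Gamma'$ for every sublattice $\Gamma'$. Then every point of $\operatorname{span}\Gamma$ is within $\ell_\infty$-distance $C_0L^{3/2}$ of $\Gamma$, where $C_0$ is an absolute constant.*

**Lemma 3.5.** *For every $K$ there are vectors $P_e\in\mathbb R^K$ with $\|P_e\|_2\le1$, one for each $e\in\mathrm{Light}(K)$, with the following property. For every integer vector $z$ supported on $\mathrm{Light}(K)$, there is $y\in\mathbb Z^K$ with*
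$$A(y+z)=0\qquad\text{and}\qquad\|y\|_\infty\le\Big\|\sum_ez_eP_e\Big\|_\infty+C_0L^{3/2}.$$

*Proof.* Let $\Gamma_0$ minimize $\log\det\Gamma-2\operatorname{rank}\Gamma$ over the sublattices of $\Lambda_K$. By minimality, $\Gamma_0$ satisfies the hypothesis of Lemma 3.4.

Fix a light coordinate $e$. Let $\Gamma'$ attain $\Phi(K\cup\{e\})$, and put $\Gamma''=\Gamma'\cap\mathbb Z^K$. If $\Gamma'=\Gamma''$, then $\Phi(K\cup\{e\})\ge\Phi(K)+1$, contradicting lightness. Hence $\Gamma'$ is generated by $\Gamma''$ and one more vector, which equals some $v_e\in\mathbb Z^K$ on $K$ and some integer $k\ge1$ at $e$. Computing the determinant as base times height gives
$$\Phi(K)+\tfrac12>\mathrm{val}_{K\cup\{e\}}(\Gamma')=\mathrm{val}_K(\Gamma'')+\tfrac12\log\big(k^2+\operatorname{dist}(v_e,\operatorname{span}\Gamma'')^2\big).$$
Since $\mathrm{val}_K(\Gamma'')\ge\Phi(K)$ and $k\ge1$, we get
$$k=1,\qquad\operatorname{dist}(v_e,\operatorname{span}\Gamma'')<1,\qquad\mathrm{val}_K(\Gamma'')<\Phi(K)+\tfrac12.\tag{1}$$

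We claim that $\operatorname{span}\Gamma''\subseteq\operatorname{span}\Gamma_0$. Let $r=\operatorname{rank}(\Gamma''+\Gamma_0)-\operatorname{rank}\Gamma_0$. By (L2) and the choice of $\Gamma_0$,
$$\log\det\Gamma''-\log\det(\Gamma''\cap\Gamma_0)\ge\log\det(\Gamma''+\Gamma_0)-\log\det\Gamma_0\ge2r.$$
Passing from $\Gamma''$ to $\Gamma''\cap\Gamma_0$ lowers the rank by $r$. Thus
$$\Phi(K)\le\mathrm{val}_K(\Gamma''\cap\Gamma_0)\le\mathrm{val}_K(\Gamma'')-r<\Phi(K)+\tfrac12-r.$$
This forces $r=0$ and proves the claim.

Let $P_e$ be the component of $v_e$ orthogonal to $\operatorname{span}\Gamma_0$. By (1) and the claim, $\|P_e\|_2<1$.

Given $z$, put $v=\sum_ez_ev_e$. Since $k=1$ for every light coordinate, $A(v+z)=0$. The vector $v-\sum_ez_eP_e$ lies in $\operatorname{span}\Gamma_0$, so it is within $\ell_\infty$-distance $C_0L^{3/2}$ of some $\gamma\in\Gamma_0$. Take $y=v-\gamma$. ∎

### 3.2 Building an Absorber

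The correction $y$ cannot simply be added to a graph, since the result need not be a $0/1$ vector. We now choose the core $K$ inside a larger set $R$ whose bits can imitate $y$.

**Lemma 3.6.** *Let $1\le j\le L$ be an integer and let $\rho\in(0,1]$. There are $K\subseteq R\subseteq[N]$ and $F'\subseteq F$ such that:*

1. *$|K|\le2h$, $\ |R|\le2\rho N$, $\ |\mathrm{Heavy}(K)|=O(2^jhL/\rho)$, and $|F'|\ge2^{N-2h}$.*
2. *For every $x\in F'$ and every $y\in\mathbb Z^K$ with $\|y\|_\infty\le2^{j-1}$, some $x'\in\{0,1\}^N$ agrees with $x$ outside $R$ and satisfies $Ax'=Ax+Ay$.*

*Proof.* For $T\subseteq[N]$, let $\Sigma(T)=\{Au:u\in\{0,1\}^T\}$ and $D(T)=\Sigma(T)-\Sigma(T)$. Suppose $A$ takes a constant value $\beta$ on a family $X\subseteq\{0,1\}^T$ that shatters $J$. Then
$$\beta+D(J)\subseteq\Sigma(T)\qquad\text{and}\qquad D(J)+D(J)\subseteq D(T).\tag{2}$$
To see the first inclusion, let $u,u'\in\{0,1\}^J$. Take a member of $X$ that equals $u'$ on $J$, and overwrite this part with $u$. The new vector has value $\beta+Au-Au'$. The second inclusion follows by subtracting the first from itself, because $D(J)=-D(J)$.

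**A random chain.** For each $T$, fix a largest family $X_T\subseteq\{0,1\}^T$ on which $A$ is constant. It has at least $2^{|T|-h}$ members. For each $R$, fix a largest $F_R\subseteq F$ on which $Ax_R$ is constant, and call this constant $\beta_R$. Then $|F_R|\ge2^{N-2h}$, so the projection of $F_R$ to $R$ has at least $2^{|R|-2h}$ members.

Put each coordinate in $R$ independently with probability $\rho$. Choose $R\supseteq J_1\supseteq\dots\supseteq J_j$, each set being a uniformly random subset of the previous one. Call the chain *good* if:

- $|R|\le2\rho N$;
- the projection of $F_R$ to $R$ shatters $J_1$;
- $X_{J_i}$ shatters $J_{i+1}$ for all $1\le i<j$.

By Markov's inequality and Proposition 2.1, the chain is good with probability at least
$$\tfrac12\cdot2^{-2h}\cdot2^{-(j-1)h}=2^{-(j+1)h-1}.$$

The set $J_j$ contains each coordinate independently with probability $\rho2^{-j}$. There are at most $(N+1)^{2h}$ sets $K$ of size at most $2h$. So the probability that one of them has $|\mathrm{Heavy}(K)|>t$ and $\mathrm{Heavy}(K)\cap J_j=\emptyset$ is at most
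$$(N+1)^{2h}\exp(-\rho2^{-j}t).$$
For a suitable $t=O(2^jhL/\rho)$, this is less than $2^{-(j+1)h-1}$. Fix a good chain for which no such $K$ exists.

**The core.** Start with $K=\emptyset$. While $J_j$ contains a coordinate that is heavy for $K$, add it to $K$. Each step raises $\Phi$ by at least $\frac12$, so Property 3.2 gives $|K|\le2h$. At the end, $\mathrm{Heavy}(K)$ avoids $J_j$ and hence has size at most $t$. With $F'=F_R$, this proves the first part.

**Absorption.** A vector $y$ as in the statement is a sum of $2^{j-1}$ vectors in $\{0,\pm1\}^{J_j}$. So $Ay$ is a sum of $2^{j-1}$ elements of $D(J_j)$. Applying the second inclusion of (2) a total of $j-1$ times gives $Ay\in D(J_1)$. The first inclusion then gives $u\in\{0,1\}^R$ with $Au=\beta_R+Ay$. Obtain $x'$ from $x$ by replacing $x_R$ with $u$. ∎

### 3.3 Moving Toward a Pair of Cliques

Apply Lemma 3.6 with $\rho=\Delta/N$ and the least $j$ such that $2^{j-1}\ge(C_0+1)L^{3/2}$. Put $E=\mathrm{Light}(K)\setminus R$. Then
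$$N-|E|\le|R|+|\mathrm{Heavy}(K)|\le2\Delta+O(hNL^{5/2}/\Delta)=O(\Delta).\tag{3}$$
Let $P$ be the $K\times E$ matrix whose columns are the vectors of Lemma 3.5. The two lemmas together turn an approximate condition into exact membership in $F$.

**Property 3.7.** *Let $x\in F'$ and $g\in\{0,1\}^E$ satisfy $\|P(g-x_E)\|_\infty\le L^{3/2}$. Then some member of $F$ equals $g$ on $E$.*

*Proof.* Apply Lemma 3.5 to $z=g-x_E$. It gives $y$ with $A(y+z)=0$ and $\|y\|_\infty\le2^{j-1}$. Let $x'$ be given by Lemma 3.6. Since $x'_E=x_E$, the vector $x'+z$ lies in $\{0,1\}^N$ and equals $g$ on $E$. Moreover, $A(x'+z)=b+Ay+Az=b$. ∎

It remains to find such a vector $g$ close to $c^\sigma_E$. The choices in Parts (I) and (II) do not depend on $\sigma$.

#### Part (I): A Central Starting Point

Group the members $x\in F'$ by the vector $\lfloor Px_E\rfloor$, which takes at most $(2N+1)^{2h}$ values. The largest group $X$ has size at least $2^{N-O(hL)}$. Let $m\in[0,1]^E$ be the average of $x_E$ over $X$, and fix any $x^0\in X$. Then
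$$\|P(m-x^0_E)\|_\infty\le1.\tag{4}$$
The binary entropy satisfies $H(t)\le1-2(t-\frac12)^2$. Subadditivity of entropy therefore gives $\sum_{e\in E}(m_e-\frac12)^2=O(hL)$. By Cauchy–Schwarz,
$$\sum_{e\in E}\big|m_e-\tfrac12\big|=O(\sqrt{hNL}).\tag{5}$$

#### Part (II): Discarding Influential Coordinates

Let $\kappa=10L$, $\ \lambda_e=\min\{m_e,1-m_e\}$ and $Q_e=\lambda_eP_e$. For a set $E'\subseteq E$, let $Q$ be the matrix with columns $Q_e$ for $e\in E'$, and define
$$M=I+QQ^\top,\qquad\tau_e=Q_e^\top M^{-1}Q_e.$$
Start with $E'=E$. While some $e\in E'$ has $\tau_e>\kappa^{-2}$, remove it and update these quantities. A removal multiplies $\det M$ by $1-\tau_e$, and $1\le\det M\le(N+1)^{2h}$ holds throughout. Hence
$$|E\setminus E'|\le2h\kappa^2\ln(N+1)=O(hL^3)=O(\Delta).\tag{6}$$
For the final $E'$, put $\varepsilon_e=\kappa\sqrt{\tau_e}\in[0,1]$. We have $\sum_{e\in E'}\tau_e=\operatorname{tr}(I-M^{-1})\le2h$, so
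$$\sum_{e\in E'}\varepsilon_e\le\kappa\sqrt{2hN}=O(\Delta).\tag{7}$$

#### Part (III): A Fractional Solution and Its Rounding

Draw $\sigma$ and write $w=w^\sigma$. Define
$$w'_e=(1-\varepsilon_e)w_e\quad(e\in E'),\qquad r=M^{-1}Qw',\qquad a=Q^\top r.$$
Every coordinate of $r$ and $a$ is a linear form in $w'$. Note that $M^{-1}QQ^\top M^{-1}\preceq M^{-1}\preceq I$. So the coefficient vector of $r_i$ has norm at most $1$, and that of $a_e$ has norm at most $\sqrt{\tau_e}$. Rewriting these forms in terms of $w$ only shrinks their coefficients.

There are at most $N$ such forms, and $\exp(-\kappa/3)\le N^{-3}$. By Proposition 2.2, with probability at least $1-1/N$,
$$\|r\|_\infty\le\kappa\qquad\text{and}\qquad|a_e|\le\varepsilon_e\ \text{ for all }e\in E'.$$
Assume that this event holds. Define
$$\xi_e=m_e+\lambda_e(w'_e-a_e)\quad(e\in E'),\qquad\xi_e=m_e\quad(e\in E\setminus E').$$
Since $|w'_e-a_e|\le1$, we have $\xi\in[0,1]^E$. Also,
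$$P(\xi-m)=Qw'-QQ^\top r=Mr-(M-I)r=r.\tag{8}$$
For $e\in E'$, we use $c^\sigma_e=\frac12+\frac12w_e$ to get
$$|\xi_e-c^\sigma_e|\le\big|m_e-\tfrac12\big|+\big(\tfrac12-\lambda_e\big)+\lambda_e|w'_e-a_e-w_e|\le2\big|m_e-\tfrac12\big|+\varepsilon_e.$$
By (5), (6) and (7), it follows that $\|\xi-c^\sigma_E\|_1=O(\Delta)$.

Append the row $w_E$ to $P$, and round $\xi$ to $g\in\{0,1\}^E$ using Proposition 2.3. On $[0,1]^E$, the $\ell_1$-distance to $c^\sigma_E$ is the affine function $u\mapsto\langle w_E,c^\sigma_E-u\rangle$. The extra row therefore ensures
$$\|g-c^\sigma_E\|_1\le\|\xi-c^\sigma_E\|_1+O(\sqrt L)=O(\Delta).$$
The other rows, together with (4) and (8), give
$$\|P(g-x^0_E)\|_\infty\le O(\sqrt L)+\kappa+1\le L^{3/2}.$$
By Property 3.7, some member of $F$ equals $g$ on $E$. By (3), it is within $O(\Delta)$ of $c^\sigma$. This proves Theorem 3. ∎

## 4 Correlation Clustering on a Large Fiber

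The graphs supplied by Theorem 3 call for very different clusterings, so one answer cannot serve them all.

**Theorem 4.** *If a single clustering is an $\alpha$-approximation for every graph in an $h$-fiber, then $h=\Omega\big(N/(\alpha^2L^3)\big)$.*

*Proof.* Call the clustering $c$. The coordinates of $w^\sigma$ are pairwise independent uniform signs, so $\|c-c^\sigma\|_1$ has mean $N/2$ and variance $N/4$. By Chebyshev's inequality, it is at least $N/4$ with probability at least $1-4/N$.

Fix $\sigma$ for which both this and the conclusion of Theorem 3 hold, and let $x$ be the graph given by that theorem. Since $\mathrm{opt}(x)\le\|x-c^\sigma\|_1$,
$$N/4\le\|c-x\|_1+\|x-c^\sigma\|_1\le(\alpha+1)\|x-c^\sigma\|_1=O\big(\alpha\sqrt{hN}L^{3/2}\big).$$
Rearranging gives the claim. ∎

This already handles linear sketches. They depend only on the final graph, so restrictions on the stream do not help them.

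**Corollary 4.1.** *Suppose a deterministic or zero-error algorithm finds an $\alpha$-approximation using at most $q$ adaptive queries $\langle a,x\rangle$, where $a\in\mathbb Z^N$ and $\|a\|_\infty\le W=n^{O(1)}$. Assume, by padding, that $q\ge1$. Then $q=\Omega\big(n^2/(\alpha^2\log^4n)\big)$.*

*Proof.* Fix the random choices so that the algorithm is never wrong and answers on at least half of all graphs. Its decision tree has at most $(2NW)^q$ reachable leaves. The graphs reaching the most popular answering leaf form an $h$-fiber with $h=q\log(2NW)+1$. Apply Theorem 4. ∎

## 5 Streaming Bounds for Correlation Clustering

### 5.1 The Lower Bound: Proof of Theorem 1

We first find a large fiber inside an arbitrary streaming algorithm.

**Lemma 5.1.** *Suppose a zero-error $p$-pass algorithm with $s$ bits $\alpha$-approximates correlation clustering in turnstile streams. Then some clustering is an $\alpha$-approximation for every graph in an $h$-fiber, where $h=O((ps+L)L)$.*

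*Proof.* Let $k=N^3$ and $Y=\{0,\dots,N-1\}^N$. For a nonnegative integer vector $y$, let $\mathrm{Ins}(y)$ and $\mathrm{Del}(y)$ insert and delete $y$ by unit updates in a fixed order. Draw $y_0\in\{0,1\}^N$ and $y_1,\dots,y_k\in Y$ uniformly, and consider the stream
$$\mathrm{Ins}(y_0),\ \mathrm{Ins}(y_1),\dots,\mathrm{Ins}(y_k),\ \mathrm{Del}(y_1),\dots,\mathrm{Del}(y_k).$$
Fix the random choices of the algorithm so that it is never wrong and answers on at least half of these streams.

**Step 1: interchangeable segments.** Record the state at every segment boundary in every pass. Let $B_i$ be the set of values in the domain of $y_i$ that produce all the recorded transitions across the segments of $y_i$. There is one such segment for $i=0$, and there are two otherwise.

The set $B_i$ contains $y_i$. It is determined by at most $4p$ states, so it is one of at most $2^{4ps}$ sets. Let $\delta=2^{-4ps}/(4(k+1))$. Those possible sets that have density below $\delta$ cover at most a $1/(4(k+1))$ fraction of the domain. By a union bound, we can fix a stream on which the algorithm outputs a clustering $c$ and every $B_i$ has density at least $\delta$.

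Now replace the vector in each segment by any member of the corresponding $B_i$, choosing separately for insertions and deletions. By induction over passes and segments, all recorded states are unchanged. So the output is still $c$.

The new stream has length at most $N+2kN^2\le n^{10}$, and all its insertions precede its deletions. It is therefore a turnstile stream whenever its final vector lies in $\{0,1\}^N$. We conclude that
$$c\text{ is an }\alpha\text{-approximation for every graph in }\{0,1\}^N\cap\Big(B_0+\sum_{i=1}^k(B_i-B_i)\Big).\tag{9}$$

**Step 2: one set can be used many times.** Let $S_0=\{0\}$ and $S_i=B_1+\dots+B_i$. We have
$$|S_k|\le(kN)^N=N^{4N}<2^{N^2/2}\le\big(1+\tfrac1{2N}\big)^k.$$
So for some $i\ge1$, the sets $S=S_{i-1}$ and $B=B_i$ satisfy $|S+B|\le(1+\frac1{2N})|S|$.

The function $f(z)=|(S+z)\setminus S|$ is subadditive. For $y,y'\in B$,
$$f(y-y')=|(S+y)\setminus(S+y')|\le|S+B|-|S|\le|S|/(2N).$$
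Thus every sum $z$ of at most $N$ elements of $B-B$ has $f(z)<|S|$. This means that $S+z$ meets $S$, and so
$$z\in S-S\subseteq\sum_{i=1}^k(B_i-B_i).\tag{10}$$

**Step 3: the matrix.** Let $T\subseteq[N]$ be maximal such that $B-B$ contains no nonzero vector of $\{0,\pm1\}^T$. The translates $B+u$ for $u\in\{0,1\}^T$ are disjoint subsets of $\{0,\dots,N\}^N$. Hence $2^{|T|}\delta N^N\le(N+1)^N\le3N^N$, which gives $|T|=O(ps+L)$.

By maximality and the symmetry of $B-B$, each $e\notin T$ has a vector $u^e\in(B-B)\cap\{0,\pm1\}^{T\cup\{e\}}$ with $u^e_e=1$. Define
$$Az=z-\sum_{e\notin T}z_eu^e\ \in\mathbb Z^T.$$
This is a matrix with entries in $\{0,\pm1\}$ and $d=|T|$ rows. If $T$ is empty, we use one zero row and set $d=1$. Every $z\in\{0,\pm1\}^N$ with $Az=0$ is a sum of at most $N$ elements of $B-B$, and so satisfies (10).

Let $b$ be the most frequent value of $A$ on $B_0$, attained at $x^0\in B_0$. The set $F=\{x\in\{0,1\}^N:Ax=b\}$ has density at least $\delta(2N)^{-d}$. It is therefore an $h$-fiber with
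$$h=\log(1/\delta)+d\log(2N)=O((ps+L)L).$$
For every $x\in F$, the difference $x-x^0$ satisfies (10). So (9) applies to $x$. ∎

We can now prove Theorem 1. The $2^{n-1}$ distinct graphs $c^\sigma$ have optimum zero, so they require distinct outputs. Some fixing of the random choices answers on half of them, which gives $s\ge n-2$.

In particular $ps\ge L$, so Lemma 5.1 holds with $h=O(psL)$. Theorem 4 then gives $ps=\Omega\big(N/(\alpha^2L^4)\big)$. The two bounds together prove the theorem. ∎

### 5.2 A Matching Algorithm: Proof of Theorem 2

Each pass denoises one block of the adjacency matrix and hands the result to the insertion-only algorithm. The denoising uses the following sketch.

**Lemma 5.2.** *Let $T\subseteq[N]$ and $\beta\ge4$. There is an integer matrix $A$ with columns indexed by $T$, with $O((n+|T|/\beta^2)\log n)$ rows, and with entries of size $n^{O(1)}$, such that the following holds. For all clusterings $c,c'$ and all $x,x'\in\{0,1\}^T$ with $Ax=Ax'$,*
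$$\|c_T-c'_T\|_1\le\beta\big(\|x-c_T\|_1+\|x'-c'_T\|_1\big).$$

*Proof.* Call a pair $(v,u)$ *dangerous* if:

- $v=c_T-c'_T\ne0$ for some clusterings $c,c'$;
- $u\in\{0,\pm1,\pm2\}^T$ and $\|u\|_1\le\|v\|_1/\beta$.

A violation of the lemma gives a dangerous pair with $A(v-u)=0$, by taking $u=(c_T-x)-(c'_T-x')$. So it suffices to ensure that $A(v-u)\ne0$ for all dangerous pairs.

Let $Z$ have $d$ rows of independent standard Gaussian entries. Fix a dangerous pair and put $t=\|v\|_1=\|v\|_2^2$. Write $u=\gamma v+u^\perp$ with $u^\perp\perp v$. Then $|\gamma|\le\frac14$ and $\|u^\perp\|_2^2\le2t/\beta$. Consider two bad events.

- $\|Zv\|_2<\sqrt{dt}/2$. This event depends only on $v$. By the chi-squared tail bound, its probability is at most $\exp(-d/4)$.
- The component of $Zu^\perp$ in the direction of $Zv$ exceeds $\sqrt{dt}/4$. The vectors $Zu^\perp$ and $Zv$ are independent, so this component is a centered Gaussian of variance at most $2t/\beta$. The probability is at most $\exp(-d\beta/64)$.

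There are at most $n^{2n}$ choices of $v$ and at most $(2N+1)^{|T|/\beta}$ choices of $u$. Take $d=\lceil C(n+|T|/\beta^2)\log n\rceil$ for a large constant $C$. By a union bound, some $Z$ avoids all the bad events and has entries of absolute value at most $n$. For this $Z$, every dangerous pair satisfies
$$\|Z(v-u)\|_2\ge\tfrac34\cdot\tfrac12\sqrt{dt}-\tfrac14\sqrt{dt}=\tfrac18\sqrt{dt},$$
and hence $\|Z(v-u)\|_\infty\ge\frac18$.

Let $A$ be $16NZ$ rounded entrywise to the nearest integer. Rounding changes each coordinate of $16NZ(v-u)$ by at most $\|v-u\|_1/2<N$. Some coordinate had absolute value at least $2N$ before rounding, so $A(v-u)\ne0$. ∎

Assume first that $\alpha\ge28$, and let $\beta=\alpha/7$.

> **Algorithm 1.** A deterministic $p$-pass algorithm.
>
> **Input:** a turnstile stream with final graph $x$.
>
> 1. Partition $[N]$ into blocks $T_1,\dots,T_p$ of size at most $\lceil N/p\rceil$. Hard-wire the matrix $A_i$ of Lemma 5.2 for each block.
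> 2. In pass $i$, compute $A_ix_{T_i}$.
> 3. At the end of pass $i$, find a clustering $c^i$ and a vector $x'\in\{0,1\}^{T_i}$ that minimize $\|x'-c^i_{T_i}\|_1$ subject to $A_ix'=A_ix_{T_i}$.
> 4. Feed the $(+)$-pairs of $c^i_{T_i}$ to one ongoing run of the algorithm of Proposition 2.5. Then discard the sketch.
> 5. After the last pass, return the output $\hat c$ of that run.

**Correctness.** Let $c^*$ be optimal for $x$, and let $\hat x$ be the graph that equals $c^i$ on $T_i$ for every $i$. The pair $(c^*,x_{T_i})$ is feasible in Step 3, so Lemma 5.2 gives
$$\|c^i_{T_i}-c^*_{T_i}\|_1\le2\beta\,\|x_{T_i}-c^*_{T_i}\|_1.$$
Summing over the blocks yields $\|\hat x-c^*\|_1\le2\beta\,\mathrm{opt}(x)$. Since $\hat c$ is a $2$-approximation for $\hat x$,
$$\|\hat c-x\|_1\le\|\hat c-\hat x\|_1+\|\hat x-c^*\|_1+\|c^*-x\|_1\le(6\beta+1)\,\mathrm{opt}(x)\le\alpha\cdot\mathrm{opt}(x).$$

**Space complexity.** One sketch is stored at a time. It consists of $O((n+N/(p\beta^2))\log n)$ counters of $O(\log n)$ bits each. The insertion-only algorithm uses another $\widetilde O(n)$ bits. We never need more than $N$ passes, so a pass counter takes $O(\log n)$ bits.

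For $2\le\alpha<28$, we instead recover $x_{T_i}$ in pass $i$ by keeping the parity of each coordinate, and feed it directly to the insertion-only algorithm. This proves Theorem 2. ∎

## Appendix A: Missing Proof of Section 3

**Proof of Lemma 3.4.** This is the usual passage from a smoothing bound to a covering bound. We may assume that $r=\operatorname{rank}\Gamma\ge1$.

By (L3) and the hypothesis, every sublattice $\Gamma'\subseteq\Gamma^*$ satisfies
$$\det\Gamma'\ge\frac{\det(\Gamma\cap\Gamma'^\perp)}{\det\Gamma}\ge4^{-\operatorname{rank}\Gamma'}.$$
So Proposition 2.4 applies to $4\Gamma^*$. With $\theta=40(L+2)$, it gives $\sum_{y\in\Gamma^*\setminus\{0\}}\exp(-\pi\theta^2\|y\|_2^2)\le\frac12$.

For $v\in\operatorname{span}\Gamma$, let $f(v)=\sum_{u\in\Gamma+v}\exp(-\pi\|u\|_2^2/\theta^2)$. By Poisson summation,
$$f(v)=\frac{\theta^r}{\det\Gamma}\sum_{y\in\Gamma^*}\exp(-\pi\theta^2\|y\|_2^2)\cos(2\pi\langle v,y\rangle).$$
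The last sum lies in $[\frac12,\frac32]$. So any two values of $f$ are within a factor of $3$.

Draw $u\in\Gamma+v$ with probability proportional to $\exp(-\pi\|u\|_2^2/\theta^2)$. For $a\in\operatorname{span}\Gamma$, completing the square gives
$$\mathbb E\exp\big(2\pi\langle a,u\rangle/\theta^2\big)=\exp\big(\pi\|a\|_2^2/\theta^2\big)\frac{f(v-a)}{f(v)}\le3\exp\big(\pi\|a\|_2^2/\theta^2\big).$$
Take $a$ to be $\pm\theta\sqrt L$ times the projection of the $i$-th unit vector onto $\operatorname{span}\Gamma$. Markov's inequality gives $\Pr(|u_i|>\theta\sqrt L)\le6\exp(-\pi L)<1/N$. Hence some $u\in\Gamma+v$ has $\|u\|_\infty\le\theta\sqrt L=O(L^{3/2})$, and $v-u$ is the required lattice point. ∎

## Appendix B: Error-Free Sublinear-Time Algorithms

The algorithm of [AW22] makes $O(n\log n)$ degree and neighbor queries to arbitrarily ordered adjacency lists of the $(+)$-graph. Its error probability is also necessary. The proof uses degree-preserving switches, a standard device that appears for this query model in [GS26].

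**Proposition B.1.** *Every deterministic or zero-error $\alpha$-approximation algorithm in this model makes $\Omega(n^2/\alpha)$ queries in the worst case, even if it may also query pairs.*

*Proof.* Let $m=\lfloor n/4\rfloor$. Take four blocks $V_i=\{i\}\times[m]$, and leave any other vertices isolated. Define three graphs, each consisting of two cliques:

- $G$ has cliques $V_1\cup V_2$ and $V_3\cup V_4$;
- $H$ has cliques $V_1\cup V_3$ and $V_2\cup V_4$;
- $H'$ has cliques $V_1\cup V_4$ and $V_2\cup V_3$.

Fix random choices for which the algorithm is never wrong and answers on $G$. Suppose it makes $q$ queries and outputs $c$. Each query reveals at most one pair.

The symmetric difference of $G$ and $H$ splits into the $m^2$ alternating four-cycles
$$(1,a),\ (2,b),\ (4,a),\ (3,b)\qquad\text{for }a,b\in[m].$$
Starting from $G$, switch every cycle that contains no revealed pair. The resulting graph has the same degrees as $G$ and is within $4q$ of $H$. Its lists can be ordered so that all the answers to the queries are unchanged. So $c$ is an $\alpha$-approximation for it, and $\|c-H\|_1\le4q(\alpha+1)$.

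The same argument applies to $H'$. Since $\|H-H'\|_1=4m^2$, we conclude that $q\ge m^2/(2(\alpha+1))$. ∎
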